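# Large Language Model Policy Optimization without a Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployment policy for a large language model (LLM) is often chosen by asking a judge to compare responses. When the $K$ candidate policies have scores that are linear in $d$ features, existing experiments save data by assuming a known link from score differences to winning probabilities. We show that, in the worst case, this assumption is worth only logarithmic factors. Our judge obeys a lower bound on its accuracy and is otherwise arbitrary on every pair, so no link need exist. For any features and any judge at least as accurate as the Bradley–Terry judge, our procedure finds an $\epsilon$-optimal policy with probability $1-\delta$ from $\tilde O(d\log(K/\delta)/\epsilon^2)$ comparisons in expectation. Up to logarithms, this matches the lower bound for a judge known to be exactly Bradley–Terry, and the score range enters only through its logarithm. We also determine the minimax data requirement, up to logarithms, for every accuracy bound that satisfies a doubling condition.

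## 1. Introduction

An organization that deploys an LLM has to fix a system prompt, guardrails, and sampling parameters. Each combination is a *policy*. Numerical ratings of responses are unreliable, so policies are usually evaluated by showing two responses to a human or an LLM judge.

Hu, Gao, Hu, and Zhou (2026) cast this task as an adaptive simulation experiment and treat two cases. Without structure, each inferior policy must be ruled out separately, and the cost grows with the number $K$ of policies. With structure, evidence is shared through $d$ features. Their structured case makes two assumptions: scores are linear in the features, and the judge follows the logistic law of Bradley and Terry.

The experimenter can improve the first assumption by adding features but has little control over the second. A judge may separate two policies almost perfectly on a slight difference of style, and yet guess whenever both responses are wrong. The rule-based judge in the experiments of Hu et al. has rules of both kinds. We ask how much of the benefit of structure survives with such a judge. There are three difficulties.

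1. **No likelihood.** A large winning probability need not indicate a large score difference. Regression on the outcomes can be inconsistent.
2. **Amplified errors.** Extrapolation from about $d$ policies can magnify errors by $\sqrt d$. Ordering them all to precision $\epsilon/\sqrt d$ costs about $d^2/\epsilon^2$ comparisons. This can erase the whole benefit: three components with $q$ options each and all two-way interactions give $K=q^3$ and $d\approx 3q^2$.
3. **Fixed candidates.** Only listed policies can be compared, which excludes line searches and local perturbations.

Our experiment never estimates the score vector. It orders a small sample coarsely and expresses the other policies through that sample. A much better policy can then be overlooked only if its coefficients correlate with the order hidden inside the ties. We detect this correlation by resolving smaller and smaller random parts of the ties at finer and finer precision.

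The contributions are as follows.

- We give a procedure that works for arbitrary features and an arbitrary judge with a known lower bound on accuracy (Theorem 2).
- We prove lower bounds that match it up to logarithms and hold even when the link is known (Theorem 1 and Corollary 1).
- For an unknown concave link, we find a policy that beats every other with probability at least $1/2-\gamma$, using $\tilde O(d\log(K/\delta)/\gamma^2)$ comparisons (Corollary 2).
- We show that a positive tolerance and some dependence on the score range are both unavoidable (Proposition 1).

### 1.1. Literature Review

**Ranking and Selection.** Our tolerance plays the role of an indifference zone (Kim and Nelson 2001). Selection from comparisons without a parametric model is studied by Falahatgar et al. (2017) and Saad et al. (2026). These works use no features, and their costs are at least linear in $K$.

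**Known Links.** Saha (2021) obtains the $d\log K$ dependence for regret under a known link, and Jun et al. (2021) study logistic pure exploration. Such guarantees commonly involve a constant exponential in the score range, as does the stopping threshold of Hu et al. (2026). Ben Yahmed et al. (2026) confine this constant to a lower-order term, and Chen et al. (2025) obtain polynomial dependence on the range. All of these results use the link. The guarantees of Hu et al. are instance-dependent and asymptotic in $\delta$, whereas ours are worst-case and hold for every $\delta$.

**Unknown Links.** Kallus (2025) learns from passively collected preferences under a common unknown link. Kang et al. (2025) study numerical rewards under distributional conditions on the features. For power-law profiles, our accuracy condition is that of Jamieson et al. (2012), who may query any point of a continuous domain.

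**Inference from Comparisons.** This is the closest line of work. Kane et al. (2017) introduced the scheme of sampling, sorting, and inferring. Cohen-Addad et al. (2025) use it to optimize a linear function over a finite set with noiseless comparisons. Hopkins et al. (2020) treat classification with label and comparison queries under persistent noise. When that noise grows near ties, they assume upper and lower bounds on accuracy and obtain bounds polynomial in $d$. To our knowledge, no earlier result attains the parametric rate from a lower bound on accuracy alone.

We borrow the sampling scheme of Kane et al., reweighting in the style of Clarkson (1995), and the determinant argument for online leverage scores (Cohen et al. 2016). The allocation across precisions follows the idea of multilevel Monte Carlo (Giles 2008), and its analysis uses the second-moment method on trees (Lyons 1992).

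Section 2 states the model, Section 3 gives lower bounds, and Section 4 presents the procedure and its guarantee. Section 5 concludes. Proofs are in the Electronic Companion.

## 2. Large Language Model Policy Optimization

Policy $i\in[K]$, where $K\ge2$, has a known feature vector $x_i\in\mathbb R^d$ and an unknown score $r_i=\theta_\star^\top x_i$. Fix a policy $i^\star$ with the largest score $r_\star$. A policy is *$\epsilon$-optimal* if $r_i\ge r_\star-\epsilon$. In one comparison, the judge prefers $i$ to $j$ with probability $\mu(i,j)=1-\mu(j,i)$.

An *accuracy profile* is a nondecreasing function $\phi:[0,\infty)\to[0,1/4]$ that vanishes exactly at $0$.

**Assumption 1.** For known $B,L>0$ and a known profile $\phi$:

- (A1) Comparison outcomes are independent.
- (A2) $\|\theta_\star\|_2\le B$, and $\|x_i-x_j\|_2\le L$ for all $i,j$.
- (A3) $\mu(i,j)\ge\frac12+\phi(r_i-r_j)$ whenever $r_i\ge r_j$.

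**Remark 1.** The Bradley–Terry judge has $\mu(i,j)=\sigma(r_i-r_j)$, where $\sigma(u)=1/(1+e^{-u})$. It satisfies (A3) with $\phi_0(u)=\min\{u,1\}/5$, and so does every more accurate judge. Under (A3), $\mu(i,j)$ need not be a function of the scores or be monotone in them.

An experiment chooses pairs adaptively, stops after $\tau$ comparisons, and returns a policy $\hat i$.

**Definition 1.** An experiment is $(\epsilon,\delta)$-PAC for a class of instances if, on each of them, $\tau<\infty$ almost surely and $\hat i$ is $\epsilon$-optimal with probability at least $1-\delta$.

If the best policy leads by more than $\epsilon$, such an experiment identifies it exactly with probability at least $1-\delta$.

## 3. Fundamental Data Requirements

The data requirement is governed by
$$
\mathcal N_\phi(d,\epsilon):=\max_{k\in[d]}\frac{k}{\phi\big(\epsilon\sqrt{k/d}\big)^2}.
$$
The $k$th term is the cost of searching $k$ groups of policies, each spanning $d/k$ dimensions, for score differences of size $\epsilon\sqrt{k/d}$. If $\phi(u)/u$ is nonincreasing, then $\mathcal N_\phi(d,\epsilon)=d/\phi(\epsilon)^2$.

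Throughout, $c$ and $C$ denote positive absolute constants, and $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

### 3.1. Judge with a Known Link

**Theorem 1.** *Let $K\ge d\ge4$, $\delta\le1/8$, and $BL\ge12\epsilon$. In each case below there are features for which every $(\epsilon,\delta)$-PAC experiment satisfies the stated bound on some instance.*

*(a) If (A3) is known to hold with equality, then*
$$
\mathbb E[\tau]\ge c\min\Big\{\frac{K}{\phi(6\epsilon)^2},\ \mathcal N_\phi\big(d,23\epsilon\sqrt{\log K}\big)\Big\}\log\frac1\delta .
$$

*(b) If the judge is known to be Bradley–Terry and $K\le2^d$, then*
$$
\mathbb E[\tau]\ge \frac{c\,d\log(K/\delta)}{\epsilon^2\log d}.
$$

### 3.2. Judge without a Link

**Proposition 1.** *Let $d=3$, $K\ge4$, $\delta\le1/4$, and $\phi=\phi_0$.*

*(a) For each $\Delta>0$, there is a Bradley–Terry instance with $B=\Delta$, $L=2$, and every suboptimal score equal to $r_\star-\Delta$, with the following property. An experiment that returns the best policy with probability at least $1-\delta$, whenever it is unique and Assumption 1 holds, has on this instance*
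$$
\mathbb E[\tau]\ge (K-1)\,\frac{\mathrm{kl}(\delta,1-\delta)}{\mathrm{kl}(\sigma(\Delta),1/2)}.
$$

*(b) There are features with $\log(BL/\epsilon)\le CK$ for which every experiment that is $(\epsilon,\delta)$-PAC under Assumption 1 has $\mathbb E[\tau]\ge K/32$ on some instance.*

The bound in (a) equals the *unstructured* lower bound of Hu et al. (2026) for this instance. Thus features can be useless without a tolerance. By (b), a cost that is logarithmic in $K$ must also depend on $BL/\epsilon$.

## 4. Adaptive Simulation Experiment

For a sufficiently large absolute constant $C_0$, set
$$
D=\lceil C_0\log(2+d+BL/\epsilon)\rceil,\qquad n=dD^3,\qquad \lambda=\epsilon^2/B^2,\qquad \eta_\ell=\epsilon D^{-16-\ell}.
$$
Let $h$ be the least positive integer with $D^{2h}\ge d$. The notation $o(\cdot)$ refers to $C_0\to\infty$, uniformly in everything else. In particular, $h$, $\log n$, and $\log(1+BL/\epsilon)$ are $o(D)$.

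The procedure works in rounds. Each round starts from a distribution $p$ on $[K]$.

### 4.1. Policy Representation

**Tests.** A *test* of $i$ against $j$ at resolution $\eta$ makes $\lceil 2D/\phi(\eta)^2\rceil$ comparisons. It answers *above* if the winning frequency of $i$ is at least $\frac12+\frac12\phi(\eta)$, *below* if it is at most $\frac12-\frac12\phi(\eta)$, and *tie* otherwise. These answers are *valid* if $r_i>r_j$, $r_i<r_j$, and $|r_i-r_j|\le\eta$, respectively. Two copies of one policy tie at no cost. An *ideal* test, used only in the analysis, replaces an invalid answer by the true relation.

**Search trees.** Give the items of a list of policies independent $\mathrm{Exp}(1)$ *priorities*. Each node $v$ of the search tree at resolution $\eta$ holds a nonempty set $G_v$ of items, and the root holds the whole list. The *pivot* of $v$ is its item of least priority. Every other item of $G_v$ is tested against the pivot. Those above form one child, and those below form the other. Those that tie form a *cell*, whose *center* is the pivot. The root has depth $1$, and the height is the largest depth.

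**Lemma 1.** *A test is invalid with probability at most $2e^{-D}$. With ideal tests, a search tree on $g$ items has height greater than $D$ with probability at most $g^2(2/3)^D$.*

**Anchors.** Draw $nD$ policies independently from $p$ and build their search tree at resolution $\eta_0$. Abort the round if a node of depth $D+1$ appears. The pivots, listed from best to worst according to the tree, are the *anchors* $a_1,\dots,a_J$.

To *locate* a policy, pass it down this tree with fresh tests. It either ties with an anchor or leaves the tree through one of $J+1$ *gaps*. It receives *index* $j$ if it ties with $a_j$ or falls in the gap between $a_{j-1}$ and $a_j$. The two outer gaps have no index.

**References.** Draw $n$ more policies from $p$ and locate them. Discard those in an outer gap or in a gap that receives more than $D$ of them. The rest are the *references*. For reference $s$, with policy $i_s$ and index $j_s$, put $z_s=x_{i_s}-x_{a_{j_s}}$. Define
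$$
V_j=\lambda I+\sum_{s:\,j_s\le j}z_sz_s^\top,\qquad
\alpha_s(i,j)=(x_i-x_{a_j})^\top V_j^{-1}z_s\,\mathbb I\{j_s\le j\}.
$$
The vector $\alpha(i,j)$ is the ridge representation of $x_i-x_{a_j}$ by the references of index at most $j$. Call $(i,j)$ *covered* if
$$
(x_i-x_{a_j})^\top V_j^{-1}(x_i-x_{a_j})\le 2/D^2 .
$$

Given the anchor tree, let $\nu$ be the law of the outcome $u$ of drawing a fresh policy $i_u$ from $p$ and locating it. Write $j_u$ for its index.

**Lemma 2.** *With ideal tests, the following holds with probability $1-o(1)$. The round is not aborted, and there is a set $\mathcal U$ of outcomes with $\nu(\mathcal U)=1-o(1)$ such that $(i_u,j_u)$ is covered for every $u\in\mathcal U$ and, for every vector $y$,*
$$
\mathbb E_{u\sim\nu}\Big[\big(\alpha(i_u,j_u)^\top y\big)^2\,\mathbb I\{u\in\mathcal U\}\Big]\le\frac{D^2}{n}\|y\|_2^2. \tag{1}
$$

Because (1) holds for all $y$ at once, it applies to any set of references that the judge's later answers produce.

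### 4.2. Experiment Design

A *probe* inspects a small part of the following random forest.

The references tied with a given anchor form a *level-1 cell*, centered at that anchor. Give the references fresh priorities, to be used at all levels. For $\ell=1,\dots,h$, build a search tree at resolution $\eta_\ell$ on each level-$\ell$ cell, with fresh tests. Its nodes have level $\ell$, and its cells have level $\ell+1$. We regard all test answers as drawn in advance, although the probe pays only for those it reads.

Independently of the forest, draw $m$ uniformly from $\{0,\dots,D-1\}$ and set
$$
\rho=D^{-m},\qquad \pi_0=1,\qquad \pi_\ell=\min\{1,D^{m-11-2\ell}\}\quad(\ell\ge1).
$$
Put each reference in a set $S$ independently with probability $\rho$. Mark each level-$\ell$ cell independently with probability $\pi_\ell/\pi_{\ell-1}$. A cell is *open* if it and all its ancestor cells are marked, which has probability $\pi_\ell$.

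A node is *visited* if its tree is built on an open cell, its pivot has priority at most $\rho$, and it and all its ancestors have depth at most $D$ in their own trees.

Let $S_0$ be the set of references with priority at most $\rho$. The pivot of a visited node is its least-priority item in $S_0$. Working from the top down, the probe therefore finds all visited nodes and all their sets $G_v\cap S$ by testing only items of $S_0\cup S$.

The probe *flags* $(i,j)$ if, for some $\ell$ and some visited node $v$ of level $\ell$,
$$
\Big|\sum_{s\in G_v\cap S}\alpha_s(i,j)\Big|\ge\tfrac12D^{-\ell-2}. \tag{2}
$$

For a linear profile, each additional level multiplies the cost of a test by $D^2$. The bound $\rho\pi_\ell\le D^{-11-2\ell}$ offsets this increase. The parameter $m$ decides whether the saving comes from using fewer references or fewer cells.

**Link-Free Policy Optimization (LF-PO)**

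**Step 1. Initialization.** Let $p$ be uniform and set $T=\lceil100\log(21K/\delta)\rceil$. Perform Steps 2–4 for rounds $t=1,\dots,T$.

**Step 2. Representation.** Construct anchors and references from $p$, and record the candidate $c_t=a_1$. If the round aborts, set $c_t=1$ and go to the next round.

**Step 3. Screening.** Run $D^2$ independent probes. *Clear* policy $i$ if some pair $(i,j)$ is covered and is flagged by no probe. Let $\mathcal R$ be the set of policies not cleared.

**Step 4. Reweighting.** If $\mathcal R\ne\emptyset$, replace $p$ by $\frac12p+\frac12p(\cdot\mid\mathcal R)$.

**Step 5. Stopping and decision.** Draw $t$ uniformly from $[T]$ and test $c_t$ against each of $c_1,\dots,c_T$ at resolution $\epsilon/2$. Return $c_t$ if at most $T/4$ answers are *below*. Otherwise repeat this step.

### 4.3. Optimality Analysis

The next two lemmas show that screening clears most of the mass of $p$, and that it retains the best policy unless the candidate is already good.

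**Lemma 3.** *With ideal tests, with probability $1-o(1)$ a round is not aborted and $p(\mathcal R)\le1/8$.*

**Lemma 4.** *Use ideal tests, and fix the anchors and references of a round that is not aborted. If $r_{a_1}<r_\star-\epsilon/2$ and $(i^\star,j)$ is covered, then a probe flags $(i^\star,j)$ with probability at least $1/(2D)$.*

Lemma 4 is the main technical step. It leads to our main result.

**Theorem 2.** *Under Assumption 1, for all features, all $\epsilon>0$, and all $\delta\in(0,1)$, LF-PO is $(\epsilon,\delta)$-PAC and*
$$
\mathbb E[\tau]\le C\,D^6\,\mathcal N_\phi\big(d,\epsilon D^{-17}\big)\log\frac K\delta .
$$
*In particular, if $\phi(u)/u$ is nonincreasing, then*
$$
\mathbb E[\tau]\le C\,D^{40}\,\frac{d\log(K/\delta)}{\phi(\epsilon)^2}. \tag{3}
$$

Take $\phi=\phi_0$ and $\epsilon\le1$. Then (3) matches Theorem 1(b) up to a power of $\log(2+d+BL/\epsilon)$, with no further loss in $\log K$ or $\log(1/\delta)$. For general profiles we obtain the following.

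**Corollary 1.** *Suppose $\phi(2u)/\phi(u)$ is bounded by a constant, and let $K\ge d\ge4$, $\delta\le1/8$, and $BL\ge12\epsilon$. For worst-case features, the minimax expected number of comparisons is*
$$
\min\big\{K/\phi(\epsilon)^2,\ \mathcal N_\phi(d,\epsilon)\big\}\log(1/\delta),
$$
*up to factors polynomial in $\log(K+BL/\epsilon)$. This holds both when the judge is arbitrary subject to (A3) and when (A3) is known to hold with equality.*

For example, $\phi(u)=\frac14\min\{u,1\}^\kappa$ with $\kappa>0$ and $\epsilon\le1$ gives $\min\{K,d^{\max\{1,\kappa\}}\}\,\epsilon^{-2\kappa}\log(1/\delta)$.

Hu et al. (2026) rank policies by their worst winning probability. Theorem 2 also gives a guarantee on that scale, without knowledge of a profile.

**Corollary 2.** *Assume (A1), (A2), and $\mu(i,j)=F(r_i-r_j)$. Here $F$ is unknown, nondecreasing, concave on $[0,\infty)$, and $\Lambda$-Lipschitz for a known $\Lambda$, with $F(u)+F(-u)=1$. For $0<\gamma\le1/4$, one can find a policy with $\min_{j\ne\hat i}\mu(\hat i,j)\ge\frac12-\gamma$, with probability at least $1-\delta$, using*
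$$
\mathbb E[\tau]\le C\log^{40}(2+d+BL\Lambda/\gamma)\,\frac{d\log(K/\delta)}{\gamma^2}.
$$

This covers logistic and probit judges, mixtures of them over temperatures, and such judges when they guess with an unknown probability.

## 5. Conclusion

Linear scores and a lower bound on the judge's accuracy deliver the full worst-case benefit of a structured policy space, up to logarithms. The logistic law is not needed once a tolerance is allowed.

This is a result about rates. The logarithmic exponents are large and have not been optimized, and LF-PO has not been tested numerically. A practical procedure with the same guarantee, and instance-dependent bounds, remain open.

---

# Electronic Companion: Proofs of Statements

## EC.1. Proof of Theorem 1

The constructions adapt standard ones: nearly orthogonal features (Du et al. 2020) and product action sets (Lattimore and Szepesvári 2020).

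Let $N_{ij}$ count the comparisons of a pair. Lemma 1 of Kaufmann et al. (2016) states that, for instances $\mu,\mu'$ with entries in $(0,1)$, an almost surely finite stopping time $\tau$, and an event $E$ determined at time $\tau$,
$$
\sum_{i<j}\mathbb E_\mu[N_{ij}]\,\mathrm{kl}(\mu(i,j),\mu'(i,j))\ge \mathrm{kl}(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)). \tag{EC.1}
$$

Let instance $0$ have $\theta_\star=0$. Suppose that, for each $a\in[A]$ with $A\ge2$, instance $\mu^a$ has $a$ as its only $\epsilon$-optimal policy. Suppose also that $\sum_a\mathrm{kl}(1/2,\mu^a(i,j))\le I_0$ for every pair. At least $A/2$ of the events $\{\hat i=a\}$ have probability at most $1/2$ under instance $0$. Summing (EC.1) over these gives
$$
\mathbb E_0[\tau]\ge\frac{A}{4I_0}\log\frac1{4\delta}\ge\frac{A}{12I_0}\log\frac1\delta. \tag{EC.2}
$$

**(a)** We use $\mathrm{kl}(1/2,1/2+u)\le3u^2$ for $|u|\le1/4$. Let $k$ attain the maximum in $\mathcal N_\phi(d,23\epsilon\sqrt{\log K})$, and put $\beta=\sqrt{8k\log K/d}$. That maximum is at most $k/\phi(8\beta\epsilon)^2$.

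Suppose $\beta\le1/2$. Split the policies into $k$ groups of size at most $2K/k$, and give each group its own $\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Draw each feature as a normalized random sign vector in its group's coordinates. By Hoeffding's inequality, $|x_i^\top x_j|>\beta$ has probability at most $2/K^2$ for $i\ne j$. Hence some choice has $|x_i^\top x_j|\le\beta$ for all $i\ne j$.

Let instance $a\in[K]$ have $\theta_\star=4\epsilon x_a$. Then $r_a=4\epsilon$, the rest of its group has $|r_i|\le4\beta\epsilon\le2\epsilon$, and all other scores vanish. We may therefore take
$$
I_0=6\phi(6\epsilon)^2+12(K/k)\phi(8\beta\epsilon)^2,
$$
and (EC.2) gives the claim.

If $\beta>1/2$, the maximum is at most $d/\phi(4\epsilon)^2$. Take $x_i=e_i$ for $i\le d$ and $x_i=0$ otherwise. Let instance $a\in[d]$ have $\theta_\star=4\epsilon e_a$, and apply (EC.2) with $I_0=6\phi(4\epsilon)^2$.

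**(b)** We use $\mathrm{kl}(\sigma(u),\sigma(u'))\le(u-u')^2/8$. The last construction now has $I_0=4\epsilon^2$ and gives the lower bound $c\,d\log(1/\delta)/\epsilon^2$.

For the term in $\log K$, put $k=\lfloor\log K/\log d\rfloor\le d/2$ and $q=\lfloor d/k\rfloor\ge2$. The policies are the tuples in $[q]^k$, with one-hot features for each coordinate, padded to $K$ with duplicates. For $a\in\{0,\dots,q\}^k$, give tuple $i$ the score $\Delta\,|\{f:i_f=a_f\}|$, where $\Delta=8\epsilon/k$.

For $a\in[q]^k$, an $\epsilon$-optimal tuple agrees with $a$ in at least $7k/8$ coordinates. Since $(7/8)^2>3/4$, we can fix a coordinate $f$ and the other entries of $a$ so that $\mathbb P_a(\hat i_f=a_f)$ averages at least $3/4$ over $a_f\in[q]$. Let $\mathbb P_0$ now denote the instance with $a_f=0$. Under it, the same $q$ events have average probability $1/q\le1/2$.

For any pair, at most two of the $q$ values of $a_f$ change the comparison law from that under $\mathbb P_0$. Averaging (EC.1), and using convexity of $\mathrm{kl}$ and Pinsker's inequality, gives $\Delta^2\mathbb E_0[\tau]/(4q)\ge1/8$. Thus $\mathbb E_0[\tau]\ge dk/(256\epsilon^2)$. The larger of the two bounds proves (b).

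All these constructions satisfy (A2) after rescaling, because $BL\ge12\epsilon$. ∎

## EC.2. Proof of Proposition 1

**(a)** Take $x_K=0$ and $x_i=(1,\cos\omega_i,\sin\omega_i)$ for $i<K$, with distinct angles. Let $\mu$ be the Bradley–Terry instance with $\theta_\star=(-\Delta,0,0)$. We may assume $\mathbb E_\mu[\tau]<\infty$.

For $a<K$, choose $b<1$ greater than $\cos(\omega_i-\omega_a)$ for all $i\ne a$. Put $\theta^a=t(-b,\cos\omega_a,\sin\omega_a)$ with $t>0$. Under $\theta^a$, we have $r_a>r_K>r_i$ for all other $i$. Let the judge keep $\mu^a(K,i)=\sigma(\Delta)$ for $i\ne a$ and follow Bradley–Terry under $\theta^a$ on the remaining pairs.

For small $t$, Assumption 1 holds. Letting $t\downarrow0$ in (EC.1) gives
$$
\mathbb E_\mu[N_{aK}]\,\mathrm{kl}(\sigma(\Delta),1/2)\ge\mathrm{kl}(\delta,1-\delta).
$$
Sum over $a$.

**(b)** The construction is in the spirit of the three-dimensional lower bound of Kane et al. (2017). Take $x_i=8^i(1,i,i^2)$. In instance $a\in[K]$, use a noiseless judge and the scores
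$$
r_i=4\epsilon\,8^{i-a}\big(\tfrac12-(i-a)^2\big).
$$
They are linear in $x_i$, and (A2) holds with $\log(BL/\epsilon)\le CK$. We have $r_a=2\epsilon$, while the other scores are negative and decrease with $i$.

Until policy $a$ is queried, the judge simply prefers the smaller index. For uniform $a$, the probability of returning $a$ within $K/8$ comparisons is therefore at most $1/4+1/K\le1/2$. Hence $\mathbb P(\tau>K/8)\ge1/4$. ∎

## EC.3. Proof of Lemma 1

By Hoeffding's inequality, the winning frequency differs from $\mu(i,j)$ by less than $\phi(\eta)/2$, except with probability at most $2e^{-D}$. On this event, *above* implies $\mu(i,j)>1/2$, and so $r_i>r_j$ by (A3). The answer *below* is symmetric. A tie implies $|\mu(i,j)-1/2|<\phi(\eta)$, and so $|r_i-r_j|<\eta$.

Given the tree above a node with $g'$ items, its pivot is uniform among them. The expected sum of the squared sizes of its children is therefore at most $(2/g')\sum_{t<g'}t^2\le\frac23g'^2$. The expected sum of squared sizes at depth $D+1$ is thus at most $g^2(2/3)^D$. Apply Markov's inequality. ∎

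## EC.4. Proof of Lemma 2

By Lemma 1, the round aborts with probability $o(1)$. For the analysis, build the anchor tree in full in every case.

**Step 1: Gaps are light.** The tree can be built by inserting the $nD$ draws in order of priority. Let $Q_t$ be the sum of the squared masses of the gaps after $t$ insertions. The mass of a gap is the probability that a fresh draw falls in it.

A gap of mass $g$ receives the next draw with probability $g$. Among three independent scores with a common law, the first is strictly largest or strictly smallest with probability at most $2/3$. So the squared masses of the two new gaps have expected sum at most $2g^2/3$. Since $\sum g\le1$, Cauchy–Schwarz gives
$$
\mathbb E[Q_{t+1}\mid\text{past}]\le Q_t-\tfrac13\sum g^3\le Q_t-\tfrac13Q_t^2 .
$$
Jensen's inequality and induction give $\mathbb E[Q_t]\le3/(t+3)$.

Call a gap *light* if its final mass is at most $1/n$. The other gaps have total mass at most $nQ_{nD}$, whose mean is at most $3/D$. Call an outcome *admissible* if it is a tie or lies in a light inner gap. With probability $1-o(1)$, the admissible outcomes have mass $1-o(1)$.

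Some light gap receives more than $D$ of the $n$ further draws with probability at most
$$
\sum_{\text{light}}\frac{(ng)^{D+1}}{(D+1)!}\le\frac n{(D+1)!}=o(1).
$$
Otherwise, every admissible draw is kept as a reference.

**Step 2: Coverage.** Put $M=dD$ and $z_u=x_{i_u}-x_{a_{j_u}}$. Attach an independent uniform label from $[M]$ to each outcome, so that every atom has mass $\nu_u\le1/M$.

Start from $\Sigma=(\lambda/n)I$ and process the admissible atoms in order of index. For atom $u$, set
$$
\omega_u=\min\Big\{1,\frac{M}{z_u^\top\Sigma^{-1}z_u}\Big\},\qquad\text{and then}\qquad \Sigma\leftarrow\Sigma+\nu_u\omega_uz_uz_u^\top ,
$$
with $\omega_u=1$ if $z_u=0$. Let $\mathcal U$ consist of the admissible atoms with $\omega_u=1$. Let $\Sigma_j$ be the matrix after all atoms of index at most $j$ have been processed.

An atom with $\omega_u<1$ multiplies $\det\Sigma$ by $1+M\nu_u\ge e^{M\nu_u/2}$. In total the determinant grows by a factor of at most $(1+nL^2/\lambda)^d$. These atoms therefore have mass at most $(2/D)\log(1+nB^2L^2/\epsilon^2)=o(1)$, and $\nu(\mathcal U)=1-o(1)$.

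We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1) in the following form. If $X_1,\dots,X_n$ are independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$, then $\sum_sX_s\succeq\frac n2I$ except with probability at most $de^{-n/(8R)}$. Apply it to the outcomes $u_s$ of the $n$ draws, with
$$
X_s=\Sigma_j^{-1/2}\Big(\frac\lambda nI+\omega_{u_s}z_{u_s}z_{u_s}^\top\,\mathbb I\{u_s\text{ admissible},\ j_{u_s}\le j\}\Big)\Sigma_j^{-1/2}
$$
and $R=2M$. A union bound over $j$ costs at most $nD\,d\,e^{-D^2/16}=o(1)$. Thus, with probability $1-o(1)$, we have $V_j\succeq\frac n2\Sigma_j$ for all $j$.

It follows that $z_u^\top V_{j_u}^{-1}z_u\le2M/n=2/D^2$ for $u\in\mathcal U$, which is coverage. It also follows that
$$
\mathbb E_\nu\big[z_uz_u^\top\,\mathbb I\{u\in\mathcal U,\ j_u\le j\}\big]\preceq\frac2nV_j\qquad\text{for all }j. \tag{EC.3}
$$

**Step 3: Inequality (1).** We use a dyadic decomposition of Rademacher–Menshov type. Fix $y$, and put $b=\lceil\log_2J\rceil=o(D)$. For $1\le j\le2^b$, let $\vartheta_j$ minimize
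$$
\lambda\|\vartheta\|_2^2+\sum_{s:\,j_s\le j}(y_s-\vartheta^\top z_s)^2,
$$
and let $f_j\in[0,\|y\|_2^2]$ be the minimum. Then $\alpha(i_u,j_u)^\top y=z_u^\top\vartheta_{j_u}$. The objective equals $f_j+\|\vartheta-\vartheta_j\|_{V_j}^2$, where $\|x\|_V^2=x^\top Vx$, and it is nondecreasing in $j$. Hence
$$
\|\vartheta_j\|^2_{V_j}\le\|y\|_2^2,\qquad \|\vartheta_{k'}-\vartheta_k\|_{V_k}^2\le f_{k'}-f_k\quad(k<k').
$$

The interval $(j,2^b]$ is a disjoint union of at most $b$ dyadic intervals $(k,k']$, each with $k\ge j$. By Cauchy–Schwarz,
$$
(z_u^\top\vartheta_{j_u})^2\le(b+1)\Big[(z_u^\top\vartheta_{2^b})^2+\sum_{\substack{(k,k']\text{ dyadic}\\ k\ge j_u}}\big(z_u^\top(\vartheta_{k'}-\vartheta_k)\big)^2\Big].
$$
Take expectations on $\mathcal U$, and apply (EC.3) with $j=k$ to each summand. For each of the $b$ possible interval lengths, the increments $f_{k'}-f_k$ sum to at most $\|y\|_2^2$. The result is at most $2(b+1)^2\|y\|_2^2/n\le D^2\|y\|_2^2/n$. ∎

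## EC.5. Proof of Lemma 3

Fix $m$. A reference belongs to $S_0\cup S$ with probability at most $2\rho$. Given the forest and $S$, its level-$\ell$ cell, if it has one, is open with probability $\pi_\ell$. It lies in at most $D$ visited nodes of that level. So, for one probe,
$$
\mathbb E\sum_{v\text{ visited, level }\ell}|G_v\cap(S_0\cup S)|\le2nD^{-10-2\ell}. \tag{EC.4}
$$
This holds whether or not the tests are valid.

Now fix anchors and references for which Lemma 2 holds. Apply (1) to the indicator of $G_v\cap S$ and use Markov's inequality. The outcomes in $\mathcal U$ whose pair is flagged at a level-$\ell$ node $v$ have mass at most $4D^{2\ell+6}|G_v\cap S|/n$.

Sum over nodes, over the $h$ levels, and over the $D^2$ probes. By (EC.4), the expected flagged mass in $\mathcal U$ is at most $8h/D^2=o(1)$. If $u\in\mathcal U$ and its pair is not flagged, then $i_u$ is cleared. Since $i_u$ has law $p$, we get $\mathbb E[p(\mathcal R)]=o(1)$. Markov's inequality completes the proof. ∎

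## EC.6. Proof of Lemma 4

Write
$$
z=x_{i^\star}-x_{a_j},\qquad \alpha=\alpha(i^\star,j),\qquad \alpha(G)=\sum_{s\in G}\alpha_s,\qquad W=r_\star-r_{a_j}.
$$
Then $W>r_{a_1}-r_{a_j}+\epsilon/2$. Coverage gives
$$
\|\alpha\|_2^2\le z^\top V_j^{-1}z\le2/D^2,\qquad \|\alpha\|_1\le\sqrt{2dD}\le D^{h+1}. \tag{EC.5}
$$
We consider only the part of the forest that descends from the cells of $a_1,\dots,a_j$.

**Step 1: A regular forest.** The *predecessor* of a node is its parent's pivot or, for a root, the center of the cell on which its tree is built.

Reveal the forest from the top down. By memorylessness, the priorities in a newly reached node $v$ exceed that of its predecessor by independent $\mathrm{Exp}(1)$ variables, where anchors count as having priority $0$. So the pivot is uniform in $G_v$, and its excess is $E_v/|G_v|$ with $E_v\sim\mathrm{Exp}(1)$.

There are at most $n$ nodes, because their pivots are distinct. By Lemma 1, except with probability at most $hn^2(2/3)^D+ne^{-D}=o(1)$, every tree has height at most $D$ and every $E_v\le D$. Fix such a forest. The chain leading to $v$ has at most $hD\le D^2$ nodes, each containing $G_v$. Therefore
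$$
\text{the pivot of }v\text{ has priority at most }D^3/|G_v|. \tag{EC.6}
$$

**Step 2: Lengths.** Let $w_v$ be the absolute score difference between the pivot of $v$ and its predecessor. Let $\mathrm{len}(\mathcal C)$ be the range of the scores in a cell $\mathcal C$ together with its center. A level-$k$ cell has length at most $2\eta_{k-1}$, and so $w_v\le2\eta_{k-1}$ at level $k$.

In the tree on $\mathcal C$, nodes of equal depth occupy disjoint score intervals. The score range of a node bounds the length of its cell. It also bounds the sum of $w$ over its two children. Hence the $w_v$ in this tree sum to at most $D\,\mathrm{len}(\mathcal C)$, and so do the lengths of the cells that the tree produces. By induction, for a cell $\mathcal C$ of level $k\le\ell$,
$$
\sum_{v\text{ of level }\ell\text{ under }\mathcal C}w_v\le D^{\ell-k+1}\,\mathrm{len}(\mathcal C)\le2\epsilon D^{\ell-2k-14}. \tag{EC.7}
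$$

The level-1 cells under consideration lie in $[r_{a_j}-\eta_0,\,r_{a_1}+\eta_0]$, which has length at most $W$. Those whose anchors have equal depth in the anchor tree occupy disjoint intervals. Their lengths therefore sum to at most $DW$, and
$$
\sum_{v\text{ of level }\ell}w_v\le D^{\ell+1}W. \tag{EC.8}
$$

**Step 3: The advantage of $i^\star$ is carried by the forest.** Since $z=\sum_s\alpha_sz_s+\lambda V_j^{-1}z$,
$$
W=\sum_s\alpha_s\,\theta_\star^\top z_s+\lambda\theta_\star^\top V_j^{-1}z .
$$
The last term is at most $\sqrt\lambda B\cdot\sqrt2/D=o(W)$ in absolute value.

A gap of index $k\le j$ holds at most $D$ references, each with $|\theta_\star^\top z_s|\le r_{a_{k-1}}-r_{a_k}$. By (EC.5) and Cauchy–Schwarz, all gaps together contribute at most $\sqrt{2/D}\,(r_{a_1}-r_{a_j})=o(W)$.

For a tied reference $s$, follow the chain of nodes that contain it. The chain ends when $s$ becomes a pivot or enters a cell of level $h+1$. Telescoping shows that $\theta_\star^\top z_s$ is within $\eta_h$ of $\sum_{v:\,s\in G_v}\pm w_v$, where each sign depends only on $v$. Also $\eta_h\|\alpha\|_1\le\epsilon D^{-15}=o(W)$. Consequently,
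$$
\sum_vw_v\,|\alpha(G_v)|\ge(1-o(1))W. \tag{EC.9}
$$

**Step 4: Witnesses at one scale.** By (EC.8), the nodes whose level $\ell$ satisfies $|\alpha(G_v)|<D^{-\ell-2}$ contribute at most $hW/D=o(W)$ to (EC.9). Classify the other nodes by their level $\ell$ and by the integer $m\ge0$ such that
$$
H\le|\alpha(G_v)|<DH,\qquad H:=D^{m-\ell-2}.
$$
By (EC.5), $m\le2h+3<D$, so there are $o(D^2)$ classes. Since $W>\epsilon/2$, some class contributes at least $\epsilon/D^2$. Fix its $\ell$ and $m$. The $w_v$ in this class sum to at least $\epsilon/(D^3H)$.

The probe draws this $m$ with probability $1/D$, independently of the forest. Condition on that event, so that $\rho H=D^{-\ell-2}$. Call a node of the class a *witness* if
$$
\sum_{s\in G_v}\alpha_s^2\le\rho H^2/D^3. \tag{EC.10}
$$

Each reference lies in at most $D$ nodes of level $\ell$, and $D\|\alpha\|_2^2\le1$. So at most $D^3/(\rho H^2)=D^{\ell+5}/H$ nodes of that level violate (EC.10). Their $w_v$ sum to at most $2\eta_{\ell-1}D^{\ell+5}/H=2\epsilon/(D^{10}H)$. The witnesses thus have total weight
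$$
\Omega:=\sum_{v\text{ witness}}w_v\ge\frac{\epsilon}{2D^3H}=\tfrac12\epsilon D^{\ell-m-1}. \tag{EC.11}
$$

By Cauchy–Schwarz and (EC.10), a witness has $|G_v|\ge D^3/\rho$. By (EC.6), its pivot has priority at most $\rho$. A witness is therefore visited exactly when its level-$\ell$ cell is open.

**Step 5: Some witness is visited.** Let
$$
Z=\pi_\ell^{-1}\sum_{v\text{ witness}}w_v\,\mathbb I\{v\text{ is visited}\},
$$
so that $\mathbb E[Z]=\Omega$. Suppose that the deepest common ancestor cell of two witnesses has level $k$, with $k=0$ if there is none. Then both are visited with probability $\pi_\ell^2/\pi_k$. Pairs with $\pi_k=1$ have zero covariance. By (EC.7) and (EC.11),
$$
\mathrm{Var}(Z)\le\Omega\sum_{k\le\ell:\ \pi_k<1}\frac{2\epsilon D^{\ell-2k-14}}{D^{m-11-2k}}
\le2h\,\Omega\,\epsilon D^{\ell-m-3}\le\frac{4h}{D^2}\,\Omega^2 .
$$
By Chebyshev's inequality, $Z>0$ with probability $1-o(1)$.

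**Step 6: A visited witness raises a flag.** Choose a visited witness $v$ by a rule that does not use $S$. The sum $\alpha(G_v\cap S)$ has mean $\rho\,\alpha(G_v)$, which is at least $\rho H$ in absolute value. By (EC.10), its variance is at most $\rho^2H^2/D^3$. With probability at least $1-4/D^3$, its absolute value is therefore at least $\rho H/2=\frac12D^{-\ell-2}$. This is (2).

Combining Steps 1, 4, 5, and 6, the probe flags $(i^\star,j)$ with probability at least $(1-o(1))/D\ge1/(2D)$. ∎

## EC.7. Proof of Theorem 2

**One round.** Call a candidate *good* if it is $\epsilon/2$-optimal. Call a round *successful* if it is not aborted, $p(\mathcal R)\le1/8$, and either its candidate is good or $i^\star\in\mathcal R$.

First use ideal tests. If the candidate is not good, Lemma 4 and a union bound over $j$ show that $i^\star$ is cleared with probability at most $nDe^{-D/2}=o(1)$. With Lemma 3, the round succeeds with probability $1-o(1)$.

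A round performs at most $3nD^4$ tests. By Lemma 1, the real and ideal rounds coincide except with probability at most $6nD^4e^{-D}=o(1)$. Fix $C_0$ so large that every real round succeeds with conditional probability at least $0.9$ given the past, and $2e^{-D}\le0.01$.

**Many candidates are good.** By the Azuma–Hoeffding inequality, at least $0.8T$ rounds succeed, except with probability at most $e^{-T/50}$.

Let $A$ count the successful rounds whose candidate is not good. Each of them multiplies $p(i^\star)$ by at least $4$. Every other round multiplies it by at least $1/2$. Hence $4^A2^{-(T-A)}\le K$, and
$$
A\le(T+\log_2K)/3\le0.4T .
$$
Thus, except with probability at most $e^{-T/50}$, at least $0.4T$ candidates are good.

**The decision.** In one execution of Step 5, more than $T/10$ tests are invalid with probability at most $e^{-T/100}$, by Hoeffding's inequality. When at most $T/10$ are invalid, two facts hold.

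- A candidate among the $\lceil T/10\rceil$ best in the list receives at most $T/5$ answers *below*, and is returned.
- If at least $0.4T$ candidates are good, a candidate that is not $\epsilon$-optimal is rejected. It is more than $\epsilon/2$ worse than each good candidate, so it receives at least $0.3T$ answers *below*.

By the first fact, each execution stops with probability at least $1/20$, whatever the list. The expected number of executions is at most $20$. By the second fact, the error probability is at most $e^{-T/50}+20e^{-T/100}\le\delta$.

**The cost.** Write $\mathcal N=\mathcal N_\phi(d,\epsilon D^{-17})$. For $0\le\ell\le h$, let $k=\max\{1,\lfloor dD^{-2\ell}\rfloor\}$. Then $dD^{-2\ell}\le2k$. Also $\sqrt{k/d}\le D^{1-\ell}$, because $D^{2(h-1)}\le d$. Hence $\eta_\ell\ge\epsilon D^{-17}\sqrt{k/d}$, and
$$
\frac{dD^{-2\ell}}{\phi(\eta_\ell)^2}\le2\mathcal N .
$$

A test at resolution $\eta$ costs at most $3D/\phi(\eta)^2$ comparisons. Step 2 uses at most $2nD^2=2dD^5$ tests at resolution $\eta_0$. By (EC.4), Step 3 uses at most $2dD^{-5-2\ell}$ tests at resolution $\eta_\ell$ in expectation. A round therefore costs at most $(12D^6+12hD^{-4})\mathcal N$ in expectation. Step 5 costs at most $60DT/\phi(\epsilon/2)^2\le60DT\mathcal N$ in expectation.

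Altogether $\mathbb E[\tau]\le14D^6T\mathcal N$, which is the first bound. If $\phi(u)/u$ is nonincreasing, then $\phi(t\epsilon)\ge t\phi(\epsilon)$ for $t\le1$. This gives $\mathcal N\le D^{34}d/\phi(\epsilon)^2$ and proves (3). ∎

## EC.8. Proof of Corollary 1

Under the doubling condition, multiplying or dividing the argument of $\phi$ by $t\ge2$ changes its value by a factor of at most $t^{O(1)}$. Theorem 1(a) then gives the lower bound for the smaller class of judges. Theorem 2 gives the upper bound involving $\mathcal N_\phi$ for the larger class.

For the other term, scan the policies once. Test each against the incumbent at resolution $\epsilon$, with $\log(2K/\delta)$ in place of $D$, and replace the incumbent on the answer *above*. With probability at least $1-\delta$, all tests are valid. The incumbent's score then never decreases, and it is at least $r_\star-\epsilon$ once $i^\star$ has been examined. The cost is at most $CK\log(K/\delta)/\phi(\epsilon)^2$. ∎

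## EC.9. Proof of Corollary 2

Let $u_0>0$ be the largest $u\le BL$ with $F(u)\le\frac12+\gamma$, and put
$$
t=\frac{F(u_0)-1/2}{\gamma u_0}\le\frac\Lambda\gamma .
$$
Concavity gives $F(u)-\frac12\ge\gamma tu$ on $[0,u_0]$, and we have $F(u)-\frac12\ge\gamma$ on $(u_0,BL]$. The rescaled scores $tr_i$ therefore satisfy Assumption 1 with the profile $\gamma\min\{u,1\}$ and the parameter bound $B\Lambda/\gamma$. Both are known. Run LF-PO with them and tolerance $1$. The cost follows from (3).

With probability at least $1-\delta$, we have $t(r_\star-r_{\hat i})\le1$. If $u_0<BL$, continuity gives $t=1/u_0$, so $r_\star-r_{\hat i}\le u_0$. If $u_0=BL$, the same inequality holds by (A2). In both cases, $\mu(\hat i,j)\ge1-F(u_0)\ge\frac12-\gamma$ for every $j\ne\hat i$. ∎
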